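# The Price of Assuming Memoryless Fatigue in the Sequential Choice Bandit Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The sequential choice bandit algorithm of Cao and Sun summarizes marketing fatigue by a single abandonment probability, which it estimates from the sequences it sends. We ask what this algorithm earns when user patience is not geometric. We show that its estimate converges almost surely to a self-confirming value. For every patience distribution with finite mean, we then determine the exact worst-case ratio between the optimal payoff and the algorithm's long-run payoff. The ratio lies between $1+D$ and $1+2D$, where $D$ is an explicit distance from the geometric family, and it equals $1+D$ when the hazard rate is monotone. If fatigue accumulates, the ratio is below $2$. If users differ in an unobserved abandonment probability $P$, it equals $E[P]\,E[1/P]$ and can be arbitrarily large.

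## 1 Introduction

Every unwanted email or notification gives a user a reason to leave. Cao and Sun (2019) capture this risk in the *sequential choice bandit* (*SC-Bandit*) problem, where each rejected message triggers abandonment with the same probability $p$. The best sequence then sorts messages by a score that depends on $p$. Their algorithm estimates $p$ by dividing the number of abandonments by the number of rejections.

A constant $p$ means that fatigue has no memory. In practice the tenth unwanted message may irritate more than the first. The observed risk may also fall along the sequence, because irritable users leave early. This motivates our question: *how much does a platform lose by running the SC-Bandit algorithm on such users?*

Two difficulties arise. First, there is no true $p$ to estimate. The estimate determines the sequence, and the sequence determines which part of the patience distribution is sampled, so there can be several resting points. Second, the benchmark is the best sequence under a general patience distribution, which the score no longer describes. We make four contributions.

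1. We bound the loss of every sequence that reproduces the abandonment rate used to compute it (Theorem 3).
2. We prove that the algorithm's estimate converges almost surely to such a rate (Theorem 9).
3. We show that the bound is the exact worst-case loss of the algorithm, separately for each patience distribution (Theorem 10). This is our main result.
4. For hidden user segments we evaluate the loss in closed form. We also show that the feedback loop can be arbitrarily costly with probability one, even when a well-chosen fixed $p$ loses at most a factor of two (Section 6).

Throughout, we assume that some message is worth sending at the most pessimistic abandonment rate. This is automatic when abandonment carries no direct cost.

## 2 Literature review

**Sequencing for impatient users.** SC-Bandit extends cascading bandits (Kveton et al., 2015) with revenues and abandonment. Its regret analysis assumes geometric patience. For general patience, Kempe and Mahdian (2008) give a constant-factor algorithm and a quasi-polynomial approximation scheme. Brubach et al. (2025) give a $1/2$-approximation, and Penumatsa and Udwani (2026) obtain $1/2-\varepsilon$ for sequential pricing. Chen, Li and Yang (2020) obtain $1/e$ of a clairvoyant's revenue under increasing hazard rates, and they also learn the distribution.

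These methods are designed for the correct model, whereas we analyze an algorithm that keeps the wrong one. Under increasing hazard rates it still secures strictly more than half of the best sequence's payoff, and we find the exact share for each distribution.

**Learning with a misspecified model.** Cooper, Homem-de-Mello and Kleywegt (2006) showed that repeated estimation and optimization can make revenue spiral down. Besbes and Zeevi (2015) found a pricing problem in which the wrong model is harmless. Our self-confirming pairs are an instance of Berk–Nash equilibrium (Esponda and Pouzo, 2016). Convergence to such equilibria is studied for Bayesian agents by Esponda, Pouzo and Yamamoto (2021) and Fudenberg, Lanzani and Strack (2021). To our knowledge, neither the limit nor its payoff has been studied for SC-Bandit.

We borrow three ideas. Integrating over score levels is familiar from the theory of the Gittins index (Whittle, 1980; Weber, 1992). The crossing argument in Section 5 adapts the approach of Hill, Lane and Sudderth (1980) to urn processes. Our formulas are expressed through the total time on test transform of reliability theory (Barlow and Campo, 1975).

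## 3 Model

**Sequential choice.** A *catalogue* consists of messages $1,\dots,N$ with revenues $r_i>0$ and valuations $u_i\in(0,1)$, together with a cost $c\ge0$. A user views the offered messages in order and accepts message $i$ with probability $u_i$, independently of everything else. She abandons at her $W$-th rejection. The platform receives $r_i$ if she accepts $i$, pays $c$ if she abandons, and receives nothing if the sequence runs out. Users are independent and identically distributed.

We mark the end of a sequence by a message $0$ with $u_0=1$ and $r_0=0$. A sequence $S$ is thus an ordering of $\{0,\dots,N\}$, and it is *empty* if $0$ comes first.

**Abandonment distribution.** The patience $W\in\{1,2,\dots\}$ has an arbitrary distribution with mean $\mu<\infty$. Let

$$F_n=\Pr(W\le n),\qquad H_n=E[\min(W,n)],\qquad h_n=F_n/H_n\quad(n\ge1).$$

The ratio $h_n$ is the number of abandonments per rejection produced by $n$ worthless messages. It averages the hazard rates $\Pr(W=k\mid W\ge k)$, $k\le n$, with weights $\Pr(W\ge k)$. So $h_n$ is monotone whenever the hazard rate is, in the same direction. Also $h_n\to1/\mu$. Define

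$$p^*=\sup_{n\ge1}h_n,\qquad D=\sup_{n\ge0}\,(p^*H_n-F_n).$$

Then $D\ge0$, with equality exactly when $W$ is geometric.

**Payoff and scores.** Let $J(S)$ be the expected payoff plus $c$, so that a lost user counts as zero and a retained user as $c$. When $c=0$ this is the expected revenue. We have

$$J(S)=\sum_{i=0}^N(r_i+c)\,u_i\Pr(i\text{ is viewed}),\qquad J^*=\max_S J(S).$$

Adding $c$ to the score of Cao and Sun gives

$$s_i(p)=\frac{(r_i+c)u_i}{u_i+p(1-u_i)},\qquad p\in[0,1].$$

A sequence is *$p$-sorted* if these scores are nonincreasing along it. The score is nondecreasing in $u_i$. For $i,k\ge1$,

$$u_i<u_k\quad\Longrightarrow\quad s_k(p)/s_i(p)\text{ is strictly increasing in }p.\tag{3.1}$$

A catalogue is *viable* if $s_i(p^*)>c$ for some $i$, that is, $r_iu_i>cp^*(1-u_i)$.

## 4 Characterization of self-confirming sequences

In this section we study the resting points of estimation and optimization. Given $S$, let $L$ be the number of messages ahead of the first one that the user would accept if she had unlimited patience. It is independent of $W$. The abandonment probability and the expected number of rejections are

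$$A(S)=E[F_L],\qquad R(S)=E[H_L].$$

We extend functions of $S$ linearly to distributions $\nu$ over sequences.

**Definition 1 (Self-confirming pair).** A pair $(p,\nu)$ is *self-confirming* if $\nu$ is supported on $p$-sorted sequences, $R(\nu)>0$, and $A(\nu)=pR(\nu)$.

Define

$$z_p(n)=1-F_n+pH_n .$$

Then $z_p(0)=1$, and $z_p(n)=1+H_n(p-h_n)$ for $n\ge1$. A self-confirming pair satisfies

$$E_\nu[z_p(L)]=1\qquad\text{and}\qquad p\le p^*.\tag{4.1}$$

**Lemma 2 (Score layers).** Fix $p\in[0,1]$. For a set $M$ of messages, let

$$Z_M(S)=\sum_{i\in M}\big(u_i+p(1-u_i)\big)\Pr(i\text{ is viewed}).$$

With $M(y)=\{i:s_i(p)>y\}$, we have $J(S)=\int_0^\infty Z_{M(y)}(S)\,dy$. Moreover, if $|M|=m\ge1$ and $\pi=\prod_{i\in M}(1-u_i)$, then:

(a) $Z_M(S)=E[z_p(L)\mathbf 1\{L<m\}]+\pi pH_m$ if $M$ fills the first $m$ positions of $S$;

(b) $Z_M(S)\le(1-\pi)\max_{0\le n<m}z_p(n)+\pi pH_m$ for every $S$.

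*Proof.* The integral formula follows from $(r_i+c)u_i=s_i(p)(u_i+p(1-u_i))$.

For (a), $Z_M$ is the probability of an acceptance in $M$ plus $p$ times the expected number of rejections in $M$. Given $L=n<m$, these two quantities are $1-F_n$ and $H_n$. Given $L\ge m$, which has probability $\pi$, they are $0$ and $H_m$.

For (b), move $M$ to the front without changing its internal order. No message of $M$ becomes less likely to be viewed, and (a) applies. $\blacksquare$

For $p\in[0,1]$ and $m\ge1$, write

$$a=\min_{0\le n<m}z_p(n),\qquad b=\max_{0\le n<m}z_p(n),\qquad d=\sup_{n\ge m}z_p(n).$$

Call $(p,m)$ a *reversal* if $a<1<d$. This means that some short campaign exhibits an abandonment rate above $p$, while a longer one exhibits a rate below $p$. It forces $0<p<p^*$. For a reversal, put

$$\omega=\frac{1-a}{d-1}\,pH_m,\qquad \Gamma_{p,m}=\frac{b+\omega}{a+\omega}.$$

Finally, taking an empty supremum to be zero, define

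$$\Gamma(W)=\max\Big\{1+D,\ \sup_{\text{reversals }(p,m)}\Gamma_{p,m}\Big\}.\tag{4.2}$$

**Theorem 3.** On every catalogue, every self-confirming pair satisfies $J(\nu)\ge J^*/\Gamma(W)$.

*Proof.* Let $S^*$ be optimal. By Lemma 2, it suffices to show $Z_M(S^*)\le\Gamma(W)Z_M(\nu)$ for each nonempty $M=M(y)$. This set comes first in every $p$-sorted sequence. Hence

$$Z_M(\nu)=(1-\pi)\alpha+\pi pH_m,\qquad Z_M(S^*)\le(1-\pi)b+\pi pH_m,$$

where $\alpha=E_\nu[z_p(L)\mid L<m]\in[a,b]$. Since $p\le p^*$, we have $b\le1+D$. This settles the case $\alpha\ge1$.

If $\alpha<1$, then (4.1) gives

$$0<(1-\pi)(1-\alpha)=E_\nu[(z_p(L)-1)\mathbf 1\{L\ge m\}]\le\pi(d-1).$$

Thus $(p,m)$ is a reversal. With $\kappa=pH_m/(d-1)$, we get $\pi pH_m\ge(1-\pi)\kappa(1-\alpha)$. As $b\ge\alpha$, it follows that

$$\frac{Z_M(S^*)}{Z_M(\nu)}\le\frac{b+\kappa(1-\alpha)}{\alpha+\kappa(1-\alpha)}.$$

The right side is a ratio of positive affine functions of $\alpha\in[a,1]$, so it is largest at an endpoint. Its endpoint values are $\Gamma_{p,m}$ and $b$. $\blacksquare$

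Informally, in each layer the best sequence can exploit the peak of $z_p$, whereas self-confirmation ties the platform to an overall average of one. The next result shows that the height $D$ of this peak governs the loss.

**Proposition 4.**

(a) For every $W$, $\ 1+D\le\Gamma(W)\le1+\min\{2D,\ \max(1,D)\}$. In particular, $\Gamma(W)=1+D$ if $D\ge1$.

(b) If $h_n$ is nondecreasing, then $\Gamma(W)=1+D=1+\sup_n(H_n/\mu-F_n)\le2-1/\mu$.

(c) If $h_n$ is nonincreasing, then $\Gamma(W)=1+D=\mu\Pr(W=1)$.

(d) The coefficient $2$ in (a) cannot be reduced.

*Proof.* (a) Take a reversal, and set $\lambda=p/p^*\in(0,1)$, $f=F_m$ and $e=1-a>0$. From $F_n\le p^*H_n\le F_n+D$ we obtain

$$1-(1-\lambda)F_n\ \le\ z_p(n)\ \le\ 1+\lambda D-(1-\lambda)F_n.\tag{4.3}$$

Therefore

$$e\le(1-\lambda)f,\qquad b\le1+\lambda D,\qquad 0<d-1\le\lambda D-(1-\lambda)f.$$

In particular $e\le\min(\lambda D,1-\lambda)$. Hence

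$$(1+2D)a=1+2D-e-2De\ge1+\lambda D\ge b,$$

and $\Gamma_{p,m}\le b/a\le1+2D$.

Next let $K=\max(1,D)$. Since $pH_m\ge\lambda f$ and $d-1\le\lambda K$, we have $K\omega\ge ef$. Thus

$$(1+K)(a+\omega)-(b+\omega)\ge K(1-\lambda)+K\omega-(1+K)e\ge e\Big(\frac Kf+f-1-K\Big).$$

The last expression equals $e(1-f)(K-f)/f\ge0$, so $\Gamma_{p,m}\le1+K$.

(b) There are no reversals, and $p^*=1/\mu$. Since $H_n\le\mu-(1-F_n)$, we have $H_n/\mu-F_n\le(1-F_n)(1-1/\mu)$.

(c) Here $p^*=h_1=\Pr(W=1)$ and $h_n\ge1/\mu$. For $p\ge1/\mu$, it follows that $z_p(n)\le1+H_n(p-1/\mu)\le p\mu$, with equality as $n\to\infty$. So $1+D=p^*\mu$. A reversal has $p>1/\mu$, and $a\ge p/p^*$ by (4.3). Hence $\Gamma_{p,m}\le b/a\le p^*\mu$.

(d) Fix $k\ge2$. Let the hazard rate be $0$ at positions $1$ and $k+1$, $2\epsilon$ at position $2$, and $\epsilon$ elsewhere. Then $\epsilon H_n-F_n$ equals $\epsilon$ at $n=1$, vanishes for $2\le n\le k$, and lies in $(0,\epsilon)$ afterwards. So $p^*=D=\epsilon$.

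Take $m=k+1$ and $p=\epsilon(k+1)/(k+2)$. As $\epsilon\to0$,

$$b-1=\frac{(k+1)\epsilon}{k+2},\qquad1-a\sim\frac{k\epsilon}{k+2},\qquad z_p(m)-1\sim\frac{\epsilon}{k+2}.$$

This is a reversal with $\omega=O(\epsilon)$. Hence $(\Gamma_{p,m}-1)/D\to(2k+1)/(k+2)$, which tends to $2$ as $k\to\infty$. $\blacksquare$

## 5 Online learning

We now turn from resting points to the learning algorithm. We show that it always reaches them, and that it can reach the worst ones.

### 5.1 Algorithm

After $t$ users, let $T_i(t)$ be the number of views of message $i$, and let $\hat u_i(t)$ be the fraction of these that were accepted. Let $n_a(t)$ and $N_q(t)$ count abandonments and rejections, and set $\hat p_t=n_a(t)/N_q(t)$.

> **Algorithm 1 (Cao and Sun, 2019).** After user $t$, compute
> $$u^{UCB}_{i,t}=\min\Big\{1,\ \hat u_i(t)+\sqrt{2\log t/T_i(t)}\Big\},\qquad p_t=\max\Big\{0,\ \hat p_t-\sqrt{2\log t/N_q(t)}\Big\}.$$
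> Use $1$ and $0$, respectively, while the relevant count is zero. Offer user $t+1$ a sequence $S^{t+1}$ sorted by the scores computed from these values.

Here $1-p_t$ is their upper confidence bound on the probability of staying. We clip the bounds to $[0,1]$, refresh all of them in every period, and read an undefined score $0/0$ as $0$. Ties may be broken by any rule that depends only on the past.

**Definition 5 (Price of misspecification).** $\Pi(W)$ is the infimum of all $K\ge1$ such that, on every viable catalogue,

$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^TJ(S^t)\ge\frac{J^*}{K}\qquad\text{almost surely}.$$

### 5.2 Convergence

Position $k$ of a sequence is *visible* if $\Pr(W\ge k)>0$ and message $0$ does not appear earlier. A visible message is viewed with probability at least some $\beta>0$ that depends only on the catalogue and $W$. Sequences with the same visible prefix are *equivalent*. They have the same $J$, $A$ and $R$.

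Fix $\varepsilon>0$. User $t$ is *exceptional* if some visible message $i$ of $S^t$ has $u^{UCB}_{i,t-1}>u_i+\varepsilon$. Let $X(t)$ count the users up to $t$ who view such a message. Let $\mathcal E(\varepsilon,t_0)$ be the event that, for all $t\ge t_0$:

- **(E1)** $|\hat u_i(t)-u_i|\le\sqrt{2\log t/T_i(t)}$ whenever $T_i(t)>0$;
- **(E2)** each of $n_a(t)$, $N_q(t)$ and $X(t)$ is within $t^{2/3}$ of the sum of the conditional means of its first $t$ increments.

For later use, Lemmas 6–8 allow the first $t_0$ users to have a different patience distribution. Implied constants do not depend on that distribution or on $t_0$.

**Lemma 6 (Concentration).** As $t_0\to\infty$, $\Pr(\mathcal E(\varepsilon,t_0))\to1$ uniformly in the patience distribution of the first $t_0$ users. On this event, for all $t\ge t_0$, we have $u_{i,t}^{UCB}\ge u_i$ for every $i$, and $O(t^{2/3})$ users in $(t_0,t]$ are exceptional.

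*Proof.* The responses at successive views of a message are independent Bernoulli variables. By Hoeffding's inequality and a union bound over $i$ and $T_i(t)$, (E1) fails at time $t$ with probability at most $2Nt^{-3}$. By Azuma's inequality, (E2) fails with probability at most $6\exp(-t^{1/3}/(2N^2))$. Both bounds are summable.

Under (E1) we have $u^{UCB}_{i,t}\ge u_i$, and $u^{UCB}_{i,t}>u_i+\varepsilon$ implies $T_i(t)\le8\varepsilon^{-2}\log t$. So $X(t)-X(t_0)=O(\log t)$. Each exceptional user after $t_0$ increases $X$ with conditional probability at least $\beta$. By (E2), there are at most $(X(t)-X(t_0)+2t^{2/3})/\beta$ such users. $\blacksquare$

**Lemma 7 (Sorting).** For each $p\in[0,1]$ there is $\varepsilon(p)>0$ such that the following holds for all $\varepsilon\le\varepsilon(p)$. Suppose that $|p_{t-1}-p|\le\varepsilon$, that $u^{UCB}_{i,t-1}\ge u_i$ for all $i$, and that user $t$ is not exceptional. Then $S^t$ is equivalent to a $p$-sorted sequence.

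*Proof.* Choose $\varepsilon(p)$ so that every strict inequality $s_i(p)<s_k(p)$ survives changes of at most $\varepsilon(p)$ in $p$ and $u_i$. Raising $u_k$ only strengthens such an inequality. So no visible message of $S^t$ precedes a message with a larger true score at $p$. The visible prefix therefore extends to a $p$-sorted sequence. $\blacksquare$

Call $p$ *regular* if messages with different $(r_i,u_i)$ have different scores at $p$. All but finitely many rates are regular, because $1/s_i(p)$ is an affine function of $p$ that determines $(r_i,u_i)$. (When $c=0$, message $0$ has score zero and never ties.) At a regular rate, all $p$-sorted sequences have the same *drift*

$$\Delta(p)=A(S)-pR(S).$$

**Lemma 8 (No crossing against the drift).** Let $p$ be regular, $\varepsilon\le\varepsilon(p)$, $0<\delta\le\varepsilon/2$ and $\gamma>0$. Let $t_0$ be sufficiently large. Suppose that $\mathcal E(\varepsilon,t_0)$ holds and that $N_q(t)\ge\gamma t$ for all $t\ge t_0$.

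If $\Delta(p)\ge0$, there are no times $t_0\le t_1<t_2$ with $\hat p_{t_1}>p+\delta$ and $\hat p_{t_2}<p-\delta$. If $\Delta(p)\le0$, there is no such crossing in the opposite direction.

*Proof.* Let $\Delta(p)\ge0$ and suppose a downward crossing exists. By shortening it, we may assume $|\hat p_t-p|\le\delta$ for $t_1<t<t_2$. For large $t_0$ we have $|p_t-\hat p_t|\le\sqrt{2\log t/(\gamma t)}\le\delta$. Lemmas 6 and 7 then show that all but $O(t_2^{2/3})$ users in $(t_1,t_2]$ satisfy $A(S^t)-pR(S^t)=\Delta(p)\ge0$. For the others this quantity is at least $-N$.

Put $Y_t=n_a(t)-pN_q(t)=N_q(t)(\hat p_t-p)$. By (E2), $Y_{t_2}-Y_{t_1}\ge-O(t_2^{2/3})$. But $Y_{t_1}>0$ and $Y_{t_2}<-\delta\gamma t_2$, which is a contradiction for large $t_0$. The other case is symmetric. $\blacksquare$

**Theorem 9 (Convergence).** On a viable catalogue, the following holds almost surely. The estimate $\hat p_t$ converges to a limit $p_\infty$, and every limit point of $T^{-1}\sum_{t\le T}J(S^t)$ equals $J(\nu)$ for some self-confirming pair $(p_\infty,\nu)$.

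*Proof.* By Lemma 6, almost surely, for every rational $\varepsilon>0$ the event $\mathcal E(\varepsilon,t_0)$ holds for all large $t_0$.

*Rejections accumulate linearly.* Let $\gamma_0=\min_{i\ge1}(1-u_i)$. Every nonempty sequence has $R\ge\gamma_0$ and $A\le p^*R$. If only finitely many offered sequences are nonempty, then $N_q$ is bounded and eventually $p_t=0$. Otherwise, apply the strong law for bounded martingale differences along the users who receive nonempty sequences. After $k$ of them,

$$N_q\ge\gamma_0k-o(k),\qquad n_a-p^*N_q\le o(k).$$

In both cases $\limsup p_t\le p^*$. By viability and Lemma 6, all late sequences are nonempty. Hence $N_q(t)\ge\gamma_0t/2$ eventually, and $p_t-\hat p_t\to0$.

*The estimate converges.* Otherwise some regular rational $p$ lies strictly between $\liminf\hat p_t$ and $\limsup\hat p_t$. A small interval around $p$ is then crossed infinitely often in both directions, which contradicts Lemma 8.

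*The limit is self-confirming.* Apply Lemmas 6 and 7 with a rational $\varepsilon\le\varepsilon(p_\infty)$. All but $o(T)$ of the first $T$ sequences are equivalent to $p_\infty$-sorted ones. Let $\nu_T$ be the empirical distribution of these sorted sequences.

Along a subsequence on which the average payoff converges, pass to a further subsequence with $\nu_T\to\nu$. The payoff tends to $J(\nu)$. By (E2), $n_a(T)/T\to A(\nu)$ and $N_q(T)/T\to R(\nu)>0$. Their ratio tends to $p_\infty$. $\blacksquare$

### 5.3 The exact price

**Theorem 10 (Performance of Algorithm 1).** For every patience distribution with finite mean,

$$\Pi(W)=\Gamma(W).$$

The lower bound is approached by catalogues with $c=0$. If $h_n$ is nondecreasing, the loss on these catalogues occurs with probability one.

*Proof.* Theorems 3 and 9 give $\Pi\le\Gamma$. For the converse, let $c=0$, so that every catalogue is viable. Let $\eta>0$ be small. A *long shot of value $v$* is a message with valuation $\eta$ and revenue $v/\eta$. Its score at rate $x$ is $v/(\eta+x(1-\eta))$.

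**Step 1: the term $1+D$.** Suppose first that $p^*=1/\mu$. Take $k$ long shots of value $v>p^*$, and a message $B$ with revenue $1$ and valuation $1-\eta$. As $\eta\to0$, placing $B$ after $n$ long shots earns $vH_n+1-F_n$.

For small $\eta$, the long shots outscore $B$ at every rate $x\le p^*$. By (4.1) and Theorem 9, the long-run payoff is almost surely that of placing $B$ after all $k$ long shots. Let $\eta\to0$, then $k\to\infty$, then $v\downarrow p^*$. This payoff tends to $p^*\mu=1$, while the payoff of the best placement tends to $1+D$. By Proposition 4(b), this also proves the last sentence of the theorem.

Suppose instead that $p^*>1/\mu$. Then $p^*=h_j$ for some $j$. Fix $m>j$ and let $p\uparrow p^*$. Eventually $(p,m)$ is a reversal, with $a\to1$ and $d\ge p\mu$ bounded away from $1$. Hence $\omega\to0$ and $\Gamma_{p,m}\to\max_{n<m}z_{p^*}(n)$, which tends to $1+D$ as $m\to\infty$.

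It therefore remains to prove $\Pi\ge\Gamma_{p,m}$ for every reversal.

**Step 2: a catalogue for a reversal.** Choose $j<m$ with $z_p(j)=a$, and $l\ge m$ with $z_p(l)>1$. Define $\pi\in(0,1)$ by

$$(1-\pi)a+\pi z_p(l)=1.\tag{5.1}$$

Fix a small $\xi>0$, and take $\eta$ much smaller. The catalogue consists of:

- a message $B$ with valuation $1-\pi$ and revenue chosen so that $s_B(p)=1$;
- $j$ *strong* long shots of value $p(1+\xi)$, and $m-j-1$ *weak* long shots of value $p(1-\xi)$;
- $l-m$ fillers, each with valuation $\eta$ and revenue $\eta$;
- a final message with valuation $1-\eta$ and revenue $\eta^3$.

At every rate, a sorted sequence starts with $B$ and the long shots, with strong ones ahead of weak ones. The fillers, the final message and message $0$ follow in that order. Up to identical messages, the sequence is determined by the number $n$ of long shots ahead of $B$. Call it $S_n$.

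As $\eta\to0$, the distribution of $L$ under $S_n$ tends to mass $1-\pi$ at $n$ and mass $\pi$ at $l$. So, uniformly in $x\in[0,1]$,

$$A(S_n)-xR(S_n)\ \longrightarrow\ 1-(1-\pi)z_x(n)-\pi z_x(l).\tag{5.2}$$

By continuity and (3.1), there is $\zeta\in(0,p)$, independent of small $\eta$, with two properties. Strong long shots outscore $B$ at all $x\le p+\zeta$, and $B$ outscores weak long shots at all $x\ge p-\zeta$.

For $x\ge p+\zeta$, we have $z_x(n)\ge a$, so (5.1) bounds the limit in (5.2) above by $-\pi\zeta H_l<0$. No such rate is self-confirming when $\eta$ is small. Consequently, on the event $p_\infty\ge p-\zeta$, the long-run payoff is $J(S_j)$.

**Step 3: this event has positive probability.** Choose a regular $x\in(p-\zeta,p-\zeta/2)$. The $x$-sorted sequence is $S_j$. By (5.1), the limit in (5.2) is

$$(p-x)\big((1-\pi)H_j+\pi H_l\big)\ge\zeta/2,$$

so $\Delta(x)>0$ for small $\eta$. Take $\varepsilon=\varepsilon(x)$, and choose $\delta\le\varepsilon/2$ with $[x-\delta,x+\delta]\subset(p-\zeta,p)$.

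Let $w$ be the smallest possible value of $W$. Since $z_p(j)<1$, we have $w\le j$ and $p<h_j\le1/w$. Suppose for the moment that every user has patience $w$. A sequence sorted at any rate at most $p$ begins with $w$ long shots, so under this distribution it has

$$A/R\ge(1-\eta)^w/w>p.$$

By Theorem 9 for this distribution, $\hat p_t$ converges almost surely to a limit above $p$.

Now return to the true distribution, and condition on the first $t_0$ users having patience $w$. This event has positive probability. By the preceding paragraph and Lemma 6, the conditional probability that both $\hat p_{t_0}>p$ and $\mathcal E(\varepsilon,t_0)$ hold tends to one as $t_0\to\infty$.

Since $c=0$, every sequence from the third user onwards is nonempty. So (E2) gives $N_q(t)\ge\gamma_0t/2$ for all $t\ge t_0$, provided $t_0$ is large. Lemma 8 at the rate $x$ then gives $p_\infty\ge x-\delta>p-\zeta$.

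**Step 4: the loss.** Let $\eta\to0$ and then $\xi\to0$. At rate $p$, the scores of $B$ and the long shots tend to one, and all other scores tend to zero. By Lemma 2,

$$J(S_n)\to(1-\pi)z_p(n)+\pi pH_m .$$

Comparing the best $n<m$ with $n=j$, and using (5.1), gives

$$\Pi(W)\ge\frac{b+\omega'}{a+\omega'},\qquad \omega'=\frac{\pi pH_m}{1-\pi}=\frac{1-a}{z_p(l)-1}\,pH_m.$$

Letting $z_p(l)$ approach $d$ proves $\Pi(W)\ge\Gamma_{p,m}$. $\blacksquare$

Theorem 10 and Proposition 4 answer our question. The algorithm is asymptotically optimal on all viable catalogues if and only if patience is geometric. When fatigue accumulates, its exact guarantee is the share $1/(1+D)\ge\mu/(2\mu-1)$. In that case $D$ is the largest gap between the scaled total time on test plot $(F_n,H_n/\mu)$ and the diagonal.

## 6 Hidden user segments

Cao and Sun also let the abandonment probability depend on an observed context. Suppose instead that the context is hidden and affects only patience. Each user then has her own abandonment probability $P\in(0,1]$, drawn independently, with $E[1/P]<\infty$.

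**Corollary 11.** For hidden segments, $\Pi(W)=E[P]\,E[1/P]$.

*Proof.* By the Cauchy–Schwarz inequality, $\Pr(W>n)=E[(1-P)^n]$ is log-convex in $n$, so the hazard rate is nonincreasing. Also $\Pr(W=1)=E[P]$ and $\mu=E[1/P]$. Apply Theorem 10 and Proposition 4(c). $\blacksquare$

The benchmark here is the best *single* sequence, so this loss comes on top of any forgone gain from personalization.

The event constructed in Step 3 above may be very unlikely. The next result shows that a power of the same loss can be forced with certainty.

**Theorem 12 (Downward spiral).** For hidden segments, there is a catalogue with $c=0$ on which, almost surely,

$$\limsup_{T\to\infty}\frac1T\sum_{t=1}^TJ(S^t)\le J^*\Big(\frac{\mathrm e}{\Pi(W)}\Big)^{E[P]}.$$

*Proof.* Recall that $h_1=E[P]$ and $\Pi=\mu h_1$. We may assume $\Pi>\mathrm e$. For any nonempty list,

$$\frac AR=\frac{\sum_{n\ge1}\Pr(L\ge n)\Pr(W=n)}{\sum_{n\ge1}\Pr(L\ge n)\Pr(W\ge n)}.\tag{6.1}$$

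Let $\rho(u)$ be this ratio for an infinite list of messages with valuation $u$, so that $\Pr(L\ge n)=(1-u)^n$. The function $\rho$ is continuous, with limits $1/\mu$ at $0$ and $h_1$ at $1$.

If all valuations in an infinite list are at least $u$, then $\Pr(L\ge n)/(1-u)^n$ is nonincreasing, as is the hazard rate. Chebyshev's sum inequality applied to (6.1) gives

$$A/R\ge\rho(u).\tag{6.2}$$

*The catalogue.* Choose a grid $1/\mu<x_1<\dots<x_K<h_1$ and valuations $u_1<\dots<u_K$ with $\rho(u_g)=x_g$. These define $K$ grades of messages. For small $\xi>0$, choose their revenues so that grades $g$ and $g+1$ tie at rate $x_g-\xi$. The catalogue has $k$ copies of each grade.

An infinite list of grade $g$ ends in acceptance or abandonment. If $V_g$ is its expected number of views, these outcomes have probabilities $u_gV_g$ and $A_g=x_g(1-u_g)V_g$. Hence $V_g=1/(u_g+x_g(1-u_g))$, and the list earns $s_g(x_g)$. Moreover $A_g\ge h_1(1-u_g)$. Together with $V_g\le1/u_g$, this gives $x_g\ge h_1u_g$, and therefore

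$$A_g\ge h_1-x_g.\tag{6.3}$$

*The resting points.* At a rate $x$, let $g$ be the lowest grade with the top score. If $g<K$, then $x\le x_g-\xi$ by (3.1). Every $x$-sorted sequence begins with $k$ messages of valuation at least $u_g$. Later positions contribute at most $\sum_{n>k}\Pr(W\ge n)$ to each sum in (6.1), and $R\ge1-u_K$. By (6.2), $A/R\ge x_g-o(1)>x$ for large $k$, so $x$ is not self-confirming.

Thus every self-confirming pair leads with all $k$ copies of grade $K$. As $k\to\infty$, its payoff tends to $s_K(x_K)$, while $J^*\ge s_1(x_1)-o(1)$.

*The loss.* As $\xi\to0$, the ties and (6.3) give

$$\frac{s_K(x_K)}{s_1(x_1)}\to\prod_{g=2}^K\frac{s_g(x_g)}{s_g(x_{g-1})}=\prod_{g=2}^K\Big(1-A_g\frac{x_g-x_{g-1}}{x_g}\Big)\le\exp\Big(-\sum_{g=2}^K\frac{h_1-x_g}{x_g}(x_g-x_{g-1})\Big).$$

As the grid is refined, the sum tends to

$$\int_{1/\mu}^{h_1}\frac{h_1-x}{x}\,dx=h_1(\log\Pi-1)+\frac1\mu>h_1(\log\Pi-1).$$

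Choose a fine grid, then a small $\xi$, then a large $k$, and apply Theorem 9. $\blacksquare$

In this catalogue, a higher estimate favors cheaper messages that are accepted more often. Sessions become shorter, so impatient users account for more of the observed rejections, and the estimate rises again.

## 7 Numerical examples

**Exact guarantees.** The following values come from Theorem 10, Proposition 4 and Corollary 11. For patience uniform on $\{1,\dots,w\}$ we use $H_n/\mu-F_n=n(w-n)/(w(w+1))$ for $n\le w$.

| Patience | $\Pi(W)$ | Guaranteed share of $J^*$ |
|---|---|---|
| Geometric | $1$ | $100\%$ |
| Uniform on $\{1,\dots,10\}$ | $27/22$ | $81.5\%$ |
| Always $10$ | $19/10$ | $52.6\%$ |
| Equal segments with $P=0.05$ and $0.1$ | $9/8$ | $88.9\%$ |
| Equal segments with $P=0.02$ and $0.2$ | $121/40$ | $33.1\%$ |

**Comparison with a fixed rate.** Take equal segments with $P=1$ and $P=\epsilon$. Since $h_n\ge1/\mu$, we have $z_{1/\mu}(n)\le1$. Since $\mu\le1/\epsilon$, the patient segment alone gives

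$$z_{1/\mu}(n)\ge\frac12\Big((1-\epsilon)^n+\frac{1-(1-\epsilon)^n}{\mu\epsilon}\Big)\ge\frac12 .$$

By Lemma 2, sorting at the fixed rate $1/\mu$ earns at least $J^*/2$ on every catalogue. In contrast, for small $\epsilon$, Theorem 12 gives a catalogue on which Algorithm 1 almost surely earns at most $\sqrt{4\mathrm e\epsilon}\,J^*$ in the long run. Here the unbounded loss comes from estimating the rate on the algorithm's own data.

## 8 Conclusion

We determined the worst-case long-run cost of treating fatigue as memoryless in the SC-Bandit problem, for every patience distribution with finite mean. The cost is governed by a single distance $D$ from the geometric family. Accumulating fatigue costs less than a factor of two, while hidden differences between users can cost an unbounded factor.

Three questions remain. First, our guarantees are asymptotic, and we do not bound the time spent near an unstable resting point. Second, for decreasing hazard rates, the worst ratio of $J^*$ to the *expected* long-run payoff lies between the bounds of Theorem 12 and Corollary 11 in the hidden-segment model, and we do not know its exact value. Third, the convergence theorem excludes catalogues that are not viable, on which the algorithm may almost stop sending messages.

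## References

Barlow, R. E. and Campo, R. (1975). Total time on test processes and applications to failure data analysis. In *Reliability and Fault Tree Analysis*. SIAM.

Besbes, O. and Zeevi, A. (2015). On the (surprising) sufficiency of linear models for dynamic pricing with demand learning. *Management Science*, 61(4).

Brubach, B., Grammel, N., Ma, W. and Srinivasan, A. (2025). Follow your star: New frameworks for online stochastic matching with known and unknown patience. Preprint version arXiv:1907.03963.

Cao, J. and Sun, W. (2019). Dynamic learning of sequential choice bandit problem under marketing fatigue. *AAAI*. arXiv:1903.08193.

Chen, N., Li, A. and Yang, S. (2020). Revenue maximization and learning in products ranking. arXiv:2012.03800.

Cooper, W. L., Homem-de-Mello, T. and Kleywegt, A. J. (2006). Models of the spiral-down effect in revenue management. *Operations Research*, 54(5).

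Esponda, I. and Pouzo, D. (2016). Berk–Nash equilibrium: A framework for modeling agents with misspecified models. *Econometrica*, 84(3).

Esponda, I., Pouzo, D. and Yamamoto, Y. (2021). Asymptotic behavior of Bayesian learners with misspecified models. *Journal of Economic Theory*, 195.

Fudenberg, D., Lanzani, G. and Strack, P. (2021). Limit points of endogenous misspecified learning. *Econometrica*, 89(3).

Hill, B. M., Lane, D. and Sudderth, W. (1980). A strong law for some generalized urn processes. *Annals of Probability*, 8(2).

Kempe, D. and Mahdian, M. (2008). A cascade model for externalities in sponsored search. *WINE*.

Kveton, B., Szepesvári, C., Wen, Z. and Ashkan, A. (2015). Cascading bandits: Learning to rank in the cascade model. *ICML*.

Penumatsa, S. and Udwani, R. (2026). Sequential pricing with deadlines and correlated buyers. arXiv:2607.04027.

Weber, R. (1992). On the Gittins index for multiarmed bandits. *Annals of Applied Probability*, 2(4).

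Whittle, P. (1980). Multi-armed bandits and the Gittins index. *Journal of the Royal Statistical Society, Series B*, 42(2).
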